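# How Useful Is a Parenthesisation of a Matrix Chain?

Claude

*Autonomous unpublished manuscript*

### Its Frieze Gives the Answer

**Abstract.** In the standard cost model, every parenthesisation of a chain of $n$ matrices is uniquely optimal for some dimensions. We ask how large those dimensions must be, and how much can be lost if the parenthesisation is discarded. Both quantities are governed by its Conway–Coxeter frieze, which determines the first within a constant factor and the second, when finite, within a factor $O(n)$. We deduce three results. (a) Dimensions of order $\varphi^{n/2}$, where $\varphi$ is the golden ratio, are necessary and sufficient for all parenthesisations to be useful, and the smallest penalty is $\Theta(\varphi^{-n/2}/n)$. (b) For a uniformly random parenthesisation, the logarithms of both quantities have an explicit limit law on the scale $\sqrt n$. (c) To guarantee a penalty of at most $\varepsilon$, it is necessary and sufficient to keep $4^n\exp\big(-(6.197\ldots+o(1))\,n/\ln^2(1/\varepsilon)\big)$ parenthesisations, where first $n\to\infty$ and then $\varepsilon\to0$.

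## 1 Introduction

An instance of the matrix chain problem is a sequence $\boldsymbol k=(k_0,\dots,k_n)$ of positive integers, with $n\ge3$. It describes a product $M_1\cdots M_n$ in which $M_i$ has size $k_{i-1}\times k_i$. Each multiplication costs the product of its three dimensions. We write $\mathcal S_n$ for the set of parenthesisations and $T(\mathcal A,\boldsymbol k)$ for the cost of $\mathcal A\in\mathcal S_n$.

López, Karlsson and Bientinesi (2023) define the *maximum penalty* of removing a set $\mathcal X\subset\mathcal S_n$ as

$$P(\mathcal X)=\sup_{\boldsymbol k}\frac{\min_{\mathcal B\notin\mathcal X}T(\mathcal B,\boldsymbol k)}{\min_{\mathcal B\in\mathcal S_n}T(\mathcal B,\boldsymbol k)}-1 .$$

We abbreviate $P(\{\mathcal A\})$ to $P(\mathcal A)$. They prove that every parenthesisation is *useful*, meaning $P(\mathcal A)>0$, and that at most $n+1$ are *essential*, meaning $P(\mathcal A)=\infty$. This leaves almost all parenthesisations in a single class, and we ask how its members differ.

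**Problem 1.** Given $\mathcal A\in\mathcal S_n$, estimate $P(\mathcal A)$. Also estimate $K(\mathcal A)$, the least value of $\max_i k_i$ over the instances on which $\mathcal A$ is uniquely optimal.

We attach to $\mathcal A$ two integers $R(\mathcal A)\le Q(\mathcal A)$, both read off from its frieze. The essential parenthesisations are those with $Q=1$. We prove that

$$4R-3\le K<12R,\qquad\text{and, if }Q\ge2,\qquad \frac1{32nQ}\le P\le\frac1{Q-1}.$$

Behind these estimates is an exact description of how far the smallest dimension can lie below the others while $\mathcal A$ is optimal (Theorem 1). We then treat the least useful parenthesisations (Corollary 1), the typical ones (Theorem 4), and the number worth keeping (Theorem 5).

## 2 Related Work

Godbole (1973) solved the matrix chain problem by dynamic programming. Chandra (1975) showed that fanning out from a smallest dimension costs less than twice the optimum. Chin (1978) gave an inequality between reciprocals of dimensions that forces two adjacent matrices to be multiplied together. Hu and Shing (1982, 1984) used the equivalence with polygon triangulation to obtain an $O(n\log n)$ algorithm. Le and Gusfield (2021) extended some of the underlying structure to other cost functions.

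The closest work is López et al. (2023). Their instances come from iterating Chin's condition, and have dimensions bounded by $2^{O(n^2)}$. For a non-essential parenthesisation, their results give $0<P\le1$. López et al. (2025) use small sets of parenthesisations to compile chains whose sizes are unknown, and enlarge these sets by empirical tuning. We know of no earlier lower bound on $K$ that grows with $n$. Our constructions also iterate Chin's condition. The main new ingredient is a converse, Lemma 4, which shows that the additive growth produced by that condition cannot be avoided.

Conway and Coxeter (1973) associated a frieze of integers with each triangulated polygon; see Morier-Genoud (2015) for a survey. The Fibonacci bound on frieze entries is known; see Cheah and de Saint Germain (2024). Our counting argument adapts the recurrence for binary trees of bounded height studied by Flajolet and Odlyzko (1982). Our limit law is obtained by comparison with distances in the dual tree, a strategy that Curien, Haas and Kortchemski (2015) used for graph distances in random dissections.

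## 3 Preliminaries

We identify a parenthesisation with a triangulation of the polygon with vertices $0,\dots,n$. The triangle $abc$ costs $k_ak_bk_c$. The essential parenthesisations are the *fans*, in which all diagonals meet at one vertex (López et al., 2023, Theorem 3). The *dual tree* has a node for each triangle and an edge for each diagonal.

Let $\Delta=\Delta(\mathcal A)$ be the largest number of triangles at a vertex. Let $d(\mathcal A,\mathcal B)$ be the number of diagonals of $\mathcal A$ that are not in $\mathcal B$. This is a metric.

Scaling an instance does not change ratios of costs, so we may use rational dimensions. When the smallest dimension has been scaled to $1$, we write

$$x_v=1-1/k_v\in[0,1).$$

An optimal triangulation is also optimal on every sub-polygon formed by its triangles.

Fix $\mathcal A$ and a vertex $m$. A vertex $b\neq m$ is a *neighbour* of $m$ if $mb$ is a side or a diagonal of $\mathcal A$, and is *remote* otherwise. Starting from the triangles at $m$ and moving through the dual tree, we first meet a remote vertex $b$ in some triangle $abc$. We call $a$ and $c$ its *parents*. Define *labels* by

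$$q_m(m)=0,\qquad q_m(v)=1\ \text{ for neighbours }v,\qquad q_m(b)=q_m(a)+q_m(c).$$

The array of all $q_m(v)$ is the Conway–Coxeter frieze of $\mathcal A$.

**Definition 1.** For a triangle $\tau$ of $\mathcal A$, let $r_\tau(v)=\min_{m\in\tau}q_m(v)$. Put

$$Q_m(\mathcal A)=\max_v q_m(v),\qquad Q(\mathcal A)=\min_mQ_m(\mathcal A),\qquad R(\mathcal A)=\min_\tau\max_v r_\tau(v).$$

For example, consider $(M_1((M_2(M_3M_4))M_5))M_6$. Its labels from $m=3$ are $(5,2,1,0,1,3,8)$, and those from $m=1$ are $(1,0,1,2,1,1,2)$. Thus $Q_3=8$ and $Q=2$.

If we go round a neighbour $a$ of $m$, starting at $m$, the label increases by one with each triangle. Hence

$$q_m(v)\le\Delta\quad\text{whenever $m$ and $v$ have a common neighbour.}\tag{1}$$

Now fix a triangle $\tau$. If its side $mm'$ is a diagonal, we call the third vertex $c$ of the other triangle on $mm'$ an *apex*. The edges $mc$ and $m'c$ cut off two *pockets*, whose *anchors* are $m$ and $m'$. A pocket may consist of a single edge. Every vertex outside $\tau$ lies in a pocket.

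**Lemma 1.** *On a pocket with anchor $m$, we have $r_\tau=q_m$. Moreover, $R\le Q\le\Delta R$.*

*Proof.* For every vertex of $\tau$, the labels on the pocket arise from those on its edge $mc$ by the same additions. On that edge $q_m$ has the values $(0,1)$, while the other two vertices of $\tau$ give values at least $(1,1)$. This proves the first claim. The inequality $R\le Q$ is immediate.

Let $\tau$ attain $R$, and fix $m'\in\tau$. In a pocket with anchor $m\ne m'$, the inequality $q_{m'}\le\Delta q_m$ holds at the neighbours of $m$ by (1). By addition, it holds at the vertices remote from $m$. Hence $Q_{m'}\le\Delta R$. ∎

## 4 The frieze decides how close the smallest dimensions must be

We begin by constructing instances. The first lemma is the exchange argument of Chin (1978), with an estimate of the saving.

**Lemma 2.** *Suppose that all dimensions are at least $1$, and that consecutive vertices $a,b,c$ of a polygon satisfy $x_b\ge x_a+x_c+\delta$, with $\delta>0$. For every triangulation $\mathcal B$, there is a triangulation $\mathcal B'$ containing $abc$ such that*

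$$T(\mathcal B,\boldsymbol k)\ge T(\mathcal B',\boldsymbol k)+\delta\,d(\mathcal B,\mathcal B').$$

*Proof.* Let $a=w_0,\dots,w_j=c$ be the neighbours of $b$ in $\mathcal B$, in order. We may assume $j\ge2$. Replace the triangles at $b$ by $abc$ and the triangles $aw_iw_{i+1}$, for $1\le i<j$. This changes $j-1$ diagonals. Since $k_b-k_a=k_ak_b(x_b-x_a)\ge\delta$, the saving is

$$
\begin{aligned}
&k_ak_bk_{w_1}-k_ak_bk_c+(k_b-k_a)\sum_{i=1}^{j-1}k_{w_i}k_{w_{i+1}}\\
&\qquad\ge k_ak_b-k_ak_bk_c+(k_b-k_a)(k_c+j-2)\\
&\qquad= k_ak_bk_c(x_b-x_a-x_c)+(j-2)(k_b-k_a)\ \ge\ (j-1)\delta .\qquad∎
\end{aligned}
$$

**Lemma 3.** *Fix $\mathcal A$, a vertex $m$, and $0<\delta\le t$. Put $x_m=0$ and $x_v=tq_m(v)+\delta(q_m(v)-1)$ for $v\ne m$. If all $x_v<1$, then the dimensions $k_v=1/(1-x_v)$ satisfy*

$$T(\mathcal B,\boldsymbol k)\ge T(\mathcal A,\boldsymbol k)+\delta\,d(\mathcal A,\mathcal B)\quad\text{for every }\mathcal B.$$

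*Proof.* We use induction on the number of remote vertices. If there are none, then $\mathcal A$ is the fan at $m$, and all other dimensions equal $s=1/(1-t)$. Exactly $d(\mathcal A,\mathcal B)$ triangles of $\mathcal B$ avoid $m$. Each costs $s^3-s^2\ge t$ more than a triangle at $m$.

Otherwise, choose a remote vertex $b$ that is not a parent. It lies next to its parents $a,c$ on the polygon, and $x_b=x_a+x_c+\delta$. Apply Lemma 2, delete $abc$ from both $\mathcal A$ and $\mathcal B'$, and use the induction hypothesis and the triangle inequality for $d$. ∎

Chin's condition is sufficient but not necessary: an optimal triangulation can have $x_b<x_a+x_c$. The next lemma shows that $x$ must nevertheless grow as fast as the labels. The proof writes one cost difference in two ways. The first exhibits the additive rule, and the second is monotone in the dimensions.

**Lemma 4.** *Let $k_m=\min_vk_v=1$ and $g\ge0$. Suppose that $T(\mathcal B,\boldsymbol k)\ge T(\mathcal A,\boldsymbol k)+g$ for every $\mathcal B\ne\mathcal A$.*

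*(a) If $x_v\ge t\ge0$ for all neighbours of $m$, then $x_v\ge t\,q_m(v)$ for all $v$.*

*(b) Every remote vertex satisfies $x_v\ge\dfrac{g}{1+g}\cdot\dfrac{q_m(v)}\Delta$.*

*Proof. Step 1. Compare a strip with a fan.* Let $b$ be remote. Take the shortest path in the dual tree from a triangle at $m$ to a triangle at $b$. Its triangles are $ma_0c_0$, followed by $a_ib_ic_i$ for $0\le i\le j$. Here $a_i,c_i$ are the parents of $b_i$, and $b_j=b$. We call their union the *strip* of $b$.

Let $G$ be the increase in cost when the strip is retriangulated as the fan at $m$. By assumption, $G\ge g$. Starting from this fan, we recover the strip by flipping the diagonals $mb_j,\dots,mb_0$ in turn. Adding the savings gives

$$G=\sum_{i=0}^jk_{a_i}k_{b_i}k_{c_i}\,(x_{b_i}-x_{a_i}-x_{c_i}).\tag{2}$$

On the other hand, the fan costs $k_uk_v$ for each boundary edge $uv$ of the strip that avoids $m$. Two of these edges meet at $b$. The others correspond to the triangles $uvw$ strictly between the first and the last, each of which has exactly one boundary edge $uv$. Therefore

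$$G=k_b\big(1-(k_{a_j}-1)(k_{c_j}-1)\big)-k_{a_0}k_{c_0}-\sum_{uvw}k_uk_v(k_w-1).\tag{3}$$

Both formulas are identities in the dimensions, given $k_m=1$. By (3), lowering dimensions other than $k_b$, while keeping them at least $1$, cannot decrease $G$.

*Step 2. Prove (a).* By induction on $j$, the claim holds at every vertex $v\ne b$ of the strip. Lower each such $x_v$ to $tq_m(v)$. We still have $G\ge0$, and now all terms of (2) except the last vanish. Hence $x_b\ge tq_m(a_j)+tq_m(c_j)=tq_m(b)$.

*Step 3. Prove (b).* Define $p=0$ at $m$ and its neighbours, and $p=1$ at remote vertices whose parents are both neighbours. At every other vertex, let $p$ be the sum of its values at the parents. Then $p\ge1$ at all remote vertices. Also $q_m\le\Delta p$ at these vertices: this follows from (1) if a parent is a neighbour of $m$, and by addition otherwise.

Put $\gamma=g/(1+g)$. We show that $x_b\ge\gamma p(b)$ by induction on $j$. Lower $x_v$ to $\gamma p(v)$ at every vertex $v\ne b$ of the strip. If $j=0$, then $g\le G=k_b-1$, so $x_b\ge\gamma$. If $j\ge1$, the first term of (2) equals $\gamma/(1-\gamma)=g$, and the intermediate terms vanish. The last term is therefore non-negative, which gives $x_b\ge\gamma p(b)$. ∎

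Lemmas 3 and 4 match exactly.

**Theorem 1.** *Let $0<t<1$, and consider the instances in which $k_m\le(1-t)k_v$ for all $v\ne m$. The following are equivalent:*

1. *$\mathcal A$ is optimal on one of these instances.*
2. *$\mathcal A$ is uniquely optimal on one of these instances.*
3. *$Q_m(\mathcal A)<1/t$.*

*Proof.* After scaling, the restriction says that $x_m=0$ and $x_v\ge t$ for $v\neq m$. If $\mathcal A$ is optimal, Lemma 4(a) gives $tQ_m\le\max_vx_v<1$. Conversely, suppose that $tQ_m<1$. Apply Lemma 3 with a rational number in $[t,1/Q_m)$ in place of $t$ and a sufficiently small rational $\delta$. Scaling gives an integer instance on which $\mathcal A$ is uniquely optimal. ∎

For instance, the parenthesisation in Section 3 can be optimal with $k_3$ smallest only if another dimension is less than $\frac87k_3$.

## 5 Some parenthesisations are barely useful

We now answer Problem 1, starting with the penalty. Part (b) below places the essential set at the bottom of a hierarchy. Its case $W=1$ is Chandra's factor of two.

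**Theorem 2.** *Let $\mathcal A\in\mathcal S_n$ and $Q=Q(\mathcal A)$.*

*(a) We have $P(\mathcal A)\ge1/(32nQ)$.*

*(b) For every integer $W\ge1$, removing all $\mathcal B$ with $Q(\mathcal B)>W$ has maximum penalty at most $1/W$. In particular, $P(\mathcal A)\le1/(Q-1)$ if $Q\ge2$.*

*(c) If $Q>\Delta$, then $P(\mathcal A)\le\dfrac{\Delta}{(n-1)(Q-\Delta)}$.*

*Proof.* (a) Choose $m$ with $Q_m=Q$, and apply Lemma 3 with $t=\delta=1/(4Q)$. All dimensions are less than $2$, so $\mathcal A$ costs less than $8n$. Every other parenthesisation costs at least $\delta$ more.

(b) Given $\boldsymbol k$, multiply one smallest dimension $k_m$ by $W/(W+1)$ to obtain $\boldsymbol k'$. Let $\mathcal B$ be optimal on $\boldsymbol k'$. Theorem 1, with $t=1/(W+1)$, gives $Q_m(\mathcal B)\le W$, so $\mathcal B$ has not been removed. For every $\mathcal C\in\mathcal S_n$,

$$T(\mathcal B,\boldsymbol k)\le(1+1/W)\,T(\mathcal B,\boldsymbol k')\le(1+1/W)\,T(\mathcal C,\boldsymbol k')\le(1+1/W)\,T(\mathcal C,\boldsymbol k).$$

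(c) Take an instance on which $\mathcal A$ is uniquely optimal, scaled so that its smallest dimension is $k_m=1$. Let $g$ be the gap to the second-best cost. Since $Q_m\ge Q>1$, the largest label occurs at a remote vertex. Lemma 4(b) gives $g/(1+g)<\Delta/Q$, that is, $g<\Delta/(Q-\Delta)$. The optimal cost is at least $n-1$. ∎

Integer dimensions may be equal, and several small dimensions can share the work of fanning out. This is why $K$ is governed by $R$ rather than $Q$.

**Theorem 3.** *Every $\mathcal A\in\mathcal S_n$ satisfies $4R(\mathcal A)-3\le K(\mathcal A)<12R(\mathcal A)$.*

*Proof.* In this proof, $\kappa$ is the smallest integer dimension, so that $x_v=1-\kappa/k_v$. Put $t=1/(\kappa+1)$.

*Step 1. Prove the lower bound.* Suppose that $\mathcal A$ is uniquely optimal, and let $Z$ be the set of vertices of dimension $\kappa$. Outside $Z$ we have $x_v\ge t$. By Lemma 4(b), no vertex of $Z$ is remote from another. Hence $Z$ is contained in a triangle $\tau$ of $\mathcal A$.

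We claim that $x_v\ge tr_\tau(v)$ for all $v$. If $|Z|=1$, this follows from Lemma 4(a). Otherwise, consider the triangles $mm'c$ of $\mathcal A$ with $m,m'\in Z$ and $c\notin Z$. Every $v\notin Z$ lies in a sub-polygon cut off by an edge $mc$ of such a triangle, in which $m$ is the only vertex of $Z$. Lemma 4(a), applied there, gives $x_v\ge tq_m(v)\ge tr_\tau(v)$.

At a vertex that maximises $r_\tau$, we obtain

$$R\le\frac{(\kappa+1)(k_v-\kappa)}{k_v}\le\frac{(k_v+1)^2}{4k_v}\le\frac{k_v+3}4 .$$

*Step 2. Construct an instance.* Let $\tau$ attain $R$, and put $\kappa=6R$. Assign dimension $\kappa$ to the vertices of $\tau$, dimension $\kappa+1$ to the apexes, and dimension $\kappa+2$ to all other neighbours of vertices of $\tau$. These vertices form the *core* polygon.

Each remaining vertex $b$ lies in a pocket and is remote from its anchor, with parents $a,c\notin\tau$. Let $k_b$ be the least integer for which $x_b>x_a+x_c$. Consecutive integers that are at least $\kappa$ have values of $x$ at most $t$ apart, so $x_b\le x_a+x_c+t$. By Lemma 1 and induction,

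$$x_v\le(3r_\tau(v)-1)\,t<1/2\qquad(v\notin\tau).$$

Thus the construction is well defined, and all dimensions are less than $2\kappa=12R$.

Repeatedly apply Lemma 2 to a vertex outside the core that is not a parent of a remaining vertex, and delete it. This shows that every optimal triangulation agrees with $\mathcal A$ outside the core.

*Step 3. Optimise the core.* Write $k_v=\kappa+u_v$, with $u_v\in\{0,1,2\}$. The number of triangles at a vertex is one more than the number of diagonals there. Each side lies in one triangle, and each diagonal in two. Hence a triangulation of the core costs

$$\text{constant}+\kappa^2\sum_{\text{diagonals }vw}(u_v+u_w)+2\kappa\sum_{\text{diagonals }vw}u_vu_w+\sum_{\text{triangles }abc}u_au_bu_c .$$

The last two sums are non-negative, and they vanish for $\mathcal A$. It suffices to show that $\mathcal A$ uniquely minimises the first.

Call $u_v+u_w$ the weight of $vw$. The possible diagonals of weight less than $2$ are sides of $\tau$, of weight $0$, and chords from $\tau$ to an apex, of weight $1$. The triangulation $\mathcal A$ contains all of these except the chord from each apex to the opposite vertex of $\tau$. That chord crosses a diagonal of weight $0$, a different one for each apex. All other diagonals of $\mathcal A$ have weight $2$.

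A minimiser must therefore have the same diagonals of weight less than $2$ as $\mathcal A$, and none of weight greater than $2$. Its remaining diagonals lie inside pockets, where weight $2$ forces them to meet the anchor. So it equals $\mathcal A$. ∎

The extreme case is the *zigzag*, which starts in the middle of the chain and multiplies alternately on the left and on the right, as in the example of Section 3. Let $F_j$ be the Fibonacci numbers, with $F_0=0$ and $F_1=1$.

**Corollary 1.** *Let $s=\lceil n/2\rceil-1$. Then*

$$4F_s-3\le\max_{\mathcal A\in\mathcal S_n}K(\mathcal A)<12F_s,\qquad\text{and}\qquad\min_{\mathcal A\in\mathcal S_n}P(\mathcal A)=\Theta\big(\varphi^{-n/2}/n\big)\ \text{ as }n\to\infty.$$

*The zigzag attains both extremes up to constant factors.*

*Proof.* The dual tree has $n-1$ nodes, so some triangle $\tau$ is within distance $s$ of all others. Fix $m\in\tau$. By induction, the sorted labels $q_m$ of a triangle at distance $j$ from $\tau$ are at most $(F_j,F_{j+1},F_{j+2})$. Hence $Q\le F_{s+2}$. The values of $r_\tau$ are $(0,0,1)$ at distance $1$ and $(0,1,1)$ at distance $2$, so the same induction gives $R\le F_s$.

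The vertices of the zigzag can be listed as $v_0,\dots,v_n$ so that its triangles are $v_iv_{i+1}v_{i+2}$. Then $q_{v_i}(v_j)=F_{|i-j|}$. For every triangle $\tau$, one of $v_0,v_n$ has $r_\tau\ge F_s$. Thus $Q\ge R\ge F_s$, while $\Delta\le3$. Now apply Theorem 3 and parts (a) and (c) of Theorem 2. ∎

The experiments of López et al. (2023) use dimensions up to $1000$. In that range, every parenthesisation is uniquely optimal somewhere if $n\le22$, and this fails for every $n\ge29$.

## 6 Most parenthesisations need large matrices

To study typical parenthesisations, we arrange the labels in the *Stern–Brocot tree*. Its root is $(1,1)$. The node $(a,c)$ has label $a+c$ and children $(a,a+c)$ and $(a+c,c)$.

Fix $m$. Behind each triangle at $m$ lies a possibly empty binary tree of triangles. Place each remote vertex at the node given by the labels of its parents, read in their order round the polygon. This yields the following description.

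**Observation 1.** Parenthesisations correspond bijectively to sequences of finite, possibly empty, rooted subtrees of the Stern–Brocot tree in which the number of subtrees plus the number of nodes is $n-1$. The labels of the nodes are the labels $q_m$ of the remote vertices.

Let $\psi(\omega)$ be the natural logarithm of the label of a node $\omega$, and let $\sigma_j$ be the mean of $\psi$ at depth $j$. The labels at depth $j$ are the terms of Stern's diatomic sequence with odd index in $[2^{j+1},2^{j+2})$. Over all indices in $[2^j,2^{j+1})$, that sequence has mean logarithm $\lambda j+O(1)$, where

$$\lambda=0.396212\ldots$$

This is a result of Bacher; see Bettin, Drappeau and Spiegelhofer (2019, equation (1.3)). Since the even indices repeat the preceding row, $\sigma_j=\lambda j+O(1)$.

The mean growth of $\psi$ in one step depends on the node. A bounded correction makes it almost constant.

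**Lemma 5.** *For every $\eta>0$, there are a constant $B$ and a function $\ell$ on the nodes such that $|\ell-\psi/\lambda|\le B$, and the two increments of $\ell$ from any node to its children lie in $[0,B]$ and have mean in $[1-\eta,1+\eta]$.*

*Proof.* The descendant of $(a,c)$ along a given path of length $j$ has label $\alpha a+\beta c$. The positive integers $\alpha,\beta$ depend only on the path, and their ratio lies between $1/(j+1)$ and $j+1$. Hence

$$\frac{(\alpha+\beta)(a+c)}{j+2}\le\alpha a+\beta c\le(\alpha+\beta)(a+c).$$

Here $\alpha+\beta$ is the label reached from the root along the same path. If $\psi_j(\omega)$ is the mean of $\psi$ over the descendants $j$ levels below $\omega$, it follows that $|\psi_j-\psi-\sigma_j|\le\ln(j+2)$.

Put $\ell=(J\lambda)^{-1}\sum_{j=0}^{J-1}\psi_j$. Its mean increment is $(\psi_J-\psi)/(J\lambda)$, which is within $\eta$ of $1$ for a large fixed $J$. The difference $\ell-\psi/\lambda$ is bounded. So are the increments, since a label at most doubles in one step. They are non-negative because each child dominates its parent in both coordinates. ∎

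Let $D$ be the diameter of the Brownian tree, whose law goes back to Szekeres. We use the normalisation of Wang (2015, equation (24)):

$$\Pr(D>y)=\sum_{j\ge2}(j^2-1)\Big(\tfrac16j^4y^4-2j^2y^2+2\Big)e^{-j^2y^2/4}\qquad(y>0).$$

We need two known facts about a uniformly random triangulation. First, its dual tree is a Galton–Watson tree with offspring law $\mathrm{Bin}(2,\frac12)$, conditioned to have $n-1$ nodes. By Aldous (1993), its diameter divided by $\sqrt n$ converges in distribution to $2D$. Second, $\Delta=O(\log n)$ with probability tending to one (Devroye et al., 1999).

**Theorem 4.** *Let $\mathcal A$ be uniformly distributed on $\mathcal S_n$. As $n\to\infty$, both $\ln K(\mathcal A)/\sqrt n$ and $-\ln P(\mathcal A)/\sqrt n$ converge in distribution to $\lambda D$.*

*Proof.* The essential parenthesisations have vanishing probability. For the others, Lemma 1 and Theorems 2 and 3 show that $\ln K$ and $-\ln P$ both equal $\ln Q+O(\ln n)$. It suffices to treat $\ln Q$.

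*Step 1. Compare labels with depths.* Fix $\eta>0$ and apply Lemma 5. Call a node $\omega$ of depth $j\ge n^{1/4}$ *bad* if $|\ell(\omega)-\ell(\text{root})-j|>2\eta j$. Along a uniformly random path, the increments of $\ell$ minus their conditional means are martingale differences bounded by $B$. By Azuma's inequality, the proportion of bad nodes at depth $j$ is at most $2\exp(-\eta^2j/(2B^2))$.

Fix $m$. An automorphism of the unlabelled infinite binary tree permutes the sequences in Observation 1. So the expected number of remote vertices placed at a node depends only on its depth. The expected number at bad nodes is therefore at most $2n\exp(-\eta^2n^{1/4}/(2B^2))$. With probability tending to one, there are none for any $m$.

Let $H_m$ be the greatest depth of a remote vertex, or $0$ if there is none. Labels at depth $j$ are at most $2^{j+1}$. Thus, with probability tending to one,

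$$|\ln Q_m-\lambda H_m|\le2\eta\lambda H_m+O(n^{1/4})\quad\text{for all }m.$$

*Step 2. Minimise over $m$.* The triangles at $m$ form a path of at most $\Delta$ nodes in the dual tree. So $H_m$ is within $\Delta$ of the eccentricity of each of them. Hence $\min_mH_m$ is within $\Delta$ of the radius of the dual tree, which is half its diameter, rounded up. By the two facts above, $\min_mH_m/\sqrt n$ converges in distribution to $D$. Since $\eta$ is arbitrary, the result follows. ∎

## 7 An exponentially small fraction suffices

We now fix a bound on the dimensions, or on the penalty, and let the chain grow. Let $U_n(L)$ be the number of parenthesisations with $K(\mathcal A)\le e^L$. Let $V_n(L)$ be the least size of a set $\mathcal F$ with $P(\mathcal S_n\setminus\mathcal F)\le e^{-L}$. For comparison, $|\mathcal S_n|=\Theta(4^nn^{-3/2})$.

Both numbers will be compared with $N_n(W)$, the number of parenthesisations with $Q_0\le W$. Call a node *admissible* if its label is at most $W$. Let $Y(z)$ be the polynomial that counts rooted subtrees of admissible nodes by size, including the empty subtree. By Observation 1,

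$$N_n(W)=[z^{n-1}]\,\frac1{1-zY(z)} .$$

Let $z_W\in(0,1]$ solve $zY(z)=1$. Then $N_n(W)z_W^{n-1}$ is a renewal sequence whose step distribution is aperiodic and has finite support. It is at most $1$ and tends to a positive limit. Hence

$$N_n(W)\le z_W^{-(n-1)},\qquad \lim_{n\to\infty}N_n(W)^{1/n}=1/z_W.\tag{4}$$

We locate $z_W$ by comparing the recurrence for $Y$ with a differential equation, in which $\ell$ plays the role of time.

**Lemma 6.** *As $W\to\infty$, we have $4z_W=1+(4\pi^2\lambda^2+o(1))/\ln^2W$.*

*Proof.* Fix $0<\eta<1/3$, take $\ell$ and $B$ from Lemma 5, and put $h=(\ln W)/\lambda$. We consider $z=(1+\delta)/4$, with $\delta>0$ of order $h^{-2}$.

*Step 1. Rewrite the recurrence.* Let $Y_\omega$ be the analogue of $Y$ for subtrees rooted at $\omega$, and put $w_\omega=2zY_\omega(z)-1$. If $\omega$ is inadmissible, then $Y_\omega=1$ and $w_\omega=(\delta-1)/2$. Otherwise $Y_\omega=1+zY_{\omega'}Y_{\omega''}$, where $\omega',\omega''$ are its children. This becomes

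$$w_\omega=\Psi(w_{\omega'},w_{\omega''}),\qquad\Psi(y,y')=\tfrac12(y+y'+yy'+\delta).$$

The function $\Psi$ is non-decreasing in each argument on $[-1,\infty)^2$. The sign of $w_{\rm root}-1$ is the sign of $z-z_W$.

*Step 2. Find approximate solutions.* Let $1/2\le s\le2$, and let $f$ solve $f'=-s(f^2+\delta)/2$. Suppose that $|f(u)|\le\theta$ and $\delta\le\theta^2$, where $\theta$ is small in terms of $B$. Put $\rho=f(u)^2+\delta$.

On $[u,u+B]$ we have $|f|\le2\theta$. Since $(\ln(f^2+\delta))'=-sf$, we also have $f^2+\delta=(1+O(\theta))\rho$ there. Thus $f(u+\xi)=f(u)-(s\xi+O(\theta))\rho/2$ for $0\le\xi\le B$. If $\xi',\xi''\in[0,B]$ have mean $\mu$, then

$$\Psi\big(f(u+\xi'),f(u+\xi'')\big)-f(u)=\big(1-s\mu+O(\theta)\big)\rho/2.\tag{5}$$

The implied constants depend only on $B$. Fix $\theta<1/4$ so small that the term $O(\theta)$ in (5) is at most $\eta$ in absolute value. As $\delta\to0$, the time that $f$ takes to fall from $\theta$ to $-\theta$ is

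$$\frac4{s\sqrt\delta}\arctan\frac\theta{\sqrt\delta}=(1+o(1))\frac{2\pi}{s\sqrt\delta}.\tag{6}$$

*Step 3. Bound $z_W$ from below.* Take $s=(1+\eta)/(1-\eta)$. Then (5) is non-positive for the increments of $\ell$. Take $\sqrt\delta=2\pi(1-\eta)/(sh)$ and $f(-B)=\theta$. By (6), for large $W$ we have $|f|\le\theta$ on $[-B,h+2B]$. This interval contains the values of $\ell$ at all admissible nodes and their children.

At an inadmissible child, $w\le-\theta\le f(\ell)$. Induction towards the root now gives $w\le f(\ell)$ at all admissible nodes. Hence $w_{\rm root}\le\theta<1$, and $z<z_W$.

*Step 4. Bound $z_W$ from above.* Take $s=(1-\eta)/(1+\eta)$, so that (5) is non-negative for the increments of $\ell$. Take $\sqrt\delta=2\pi(1+\eta)/(sh)$.

Put $\chi(y)=y+y^2/2\le\Psi(y,y)$. Choose $j$, independently of $W$, so that the $j$th iterate satisfies $\chi^j(-1)\ge-\theta$ and $\chi^j(\theta)>1$. Let $u_0$ be the maximum of $\ell$ at depth $j$. Set $f(u_0)=\theta$, and define $u_1$ by $f(u_1)=-\theta$. By (6), $u_1=(1+o(1))h/(1+\eta)$.

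For large $W$, every node with $\ell\le u_1+B$ is admissible, together with $j$ generations of its descendants. Such a node has $w\ge\chi^j(-1)\ge-\theta$. We claim that it satisfies

$$w_\omega\ge f\big(\max(\ell(\omega),u_0)\big).$$

We have just proved this when $\ell(\omega)\ge u_1$. For the finitely many nodes with $\ell(\omega)<u_1$, use induction towards the root. Put $u=\max(\ell(\omega),u_0)$. Since $f$ is decreasing, a child with increment $\xi$ has $w\ge f(u+\xi)$. Then (5) gives $w_\omega\ge f(u)$, as claimed.

In particular, $w\ge\theta$ at depth $j$. Hence $w_{\rm root}\ge\chi^j(\theta)>1$, and $z>z_W$.

Steps 3 and 4 give $4z_W-1=(1+O(\eta))(2\pi/h)^2$ for large $W$, and $\eta$ is arbitrary. ∎

Theorem 2(b) supplies a good set of parenthesisations to keep. To show that no other set does substantially better, we use the full strength of Lemma 3: on the instance built for $\mathcal A$, only triangulations close to $\mathcal A$ are nearly optimal.

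**Theorem 5.** *Let $\Gamma=4\pi^2\lambda^2=6.197\ldots$ and $\eta>0$. For every sufficiently large $L$, and every $n$ sufficiently large in terms of $L$ and $\eta$, both $U_n(L)$ and $V_n(L)$ lie between*

$$4^n\exp\Big(-(\Gamma+\eta)\frac n{L^2}\Big)\qquad\text{and}\qquad4^n\exp\Big(-(\Gamma-\eta)\frac n{L^2}\Big).$$

*Proof. Step 1. Prove the upper bounds.* Let $W=\lceil e^L\rceil$. Theorem 2(b) and rotational symmetry give $V_n(L)\le(n+1)N_n(W)$.

If $K(\mathcal A)\le e^L$, then $R(\mathcal A)\le W$ by Theorem 3. There are at most $(n+1)^6$ choices for a triangle attaining $R$ and its apexes. By Lemma 1 and (4), a pocket with $j$ triangles has at most $z_W^{-j}$ possible triangulations. Thus $U_n(L)\le(n+1)^6z_W^{-n}$.

*Step 2. Prove the lower bounds.* Since $K<12R\le12Q$, we have $U_n(L)\ge N_n(\lfloor e^L/12\rfloor)$.

Now let $W=\lfloor e^L/L^4\rfloor$, and suppose that $P(\mathcal S_n\setminus\mathcal F)\le e^{-L}$. For each $\mathcal A$ with $Q_0(\mathcal A)\le W$, apply Lemma 3 with $m=0$ and $t=\delta=1/(4W)$. The optimal cost is less than $8n$. So some $\mathcal B\in\mathcal F$ satisfies $\delta\,d(\mathcal A,\mathcal B)\le8ne^{-L}$, and hence $d(\mathcal A,\mathcal B)\le\nu n$, where $\nu=32/L^4$.

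A triangulation at distance $j$ from $\mathcal B$ arises by deleting $j$ diagonals and retriangulating the merged cells. A cell created by $i$ deletions has $C_{i+1}\le4^i$ triangulations, where $C_i$ is the $i$th Catalan number. For large $L$, each $\mathcal B$ therefore serves at most

$$\sum_{j\le\nu n}\binom nj4^j\le(4e/\nu)^{\nu n}$$

choices of $\mathcal A$. Thus $|\mathcal F|\ge N_n(W)(4e/\nu)^{-\nu n}$, and $\nu\ln(4e/\nu)=o(L^{-2})$.

In all four bounds, the label threshold has logarithm $(1+o(1))L$. The result follows from (4) and Lemma 6. ∎

## 8 Conclusions

The distinction between useful and essential parenthesisations is the first level of a scale given by the frieze. The essential ones have $Q=1$, a typical one has $\ln Q$ of order $\sqrt n$, and the zigzag has $Q$ of order $\varphi^{n/2}$. For a non-essential parenthesisation, the penalty is $1/Q$ and the required dimension is $Q$, up to factors $O(n)$. The related parameter $R$ determines the required dimension up to a constant factor.

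For a compiler that does not know the dimensions, keeping the parenthesisations with $Q\le\lceil1/\varepsilon\rceil$ guarantees a penalty of at most $\varepsilon$. In the limit of long chains and then small $\varepsilon$, this rule achieves the best possible leading term in the exponential saving. We have not determined the penalty of every individual parenthesisation up to a constant factor. Theorem 2 does so when $\Delta$ is bounded and $Q>\Delta$.

## References

- D. Aldous. The continuum random tree III. *Annals of Probability* 21:248–289, 1993.
- S. Bettin, S. Drappeau and L. Spiegelhofer. Statistical distribution of the Stern sequence. *Commentarii Mathematici Helvetici* 94:241–271, 2019. arXiv:1704.05253.
- A. K. Chandra. Computing matrix chain products in near-optimal time. IBM Research Report RC-5625, 1975.
- J. Cheah and A. de Saint Germain. On upper bounds of frieze patterns. arXiv:2407.16717, 2024.
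- F. Y. Chin. An $O(n)$ algorithm for determining a near-optimal computation order of matrix chain products. *Communications of the ACM* 21:544–549, 1978.
- J. H. Conway and H. S. M. Coxeter. Triangulated polygons and frieze patterns. *Mathematical Gazette* 57:87–94 and 175–183, 1973.
- N. Curien, B. Haas and I. Kortchemski. The CRT is the scaling limit of random dissections. *Random Structures & Algorithms* 47:304–327, 2015.
- L. Devroye, P. Flajolet, F. Hurtado, M. Noy and W. Steiger. Properties of random triangulations and trees. *Discrete & Computational Geometry* 22:105–117, 1999.
- P. Flajolet and A. Odlyzko. The average height of binary trees and other simple trees. *Journal of Computer and System Sciences* 25:171–213, 1982.
- S. S. Godbole. On efficient computation of matrix chain products. *IEEE Transactions on Computers* C-22:864–866, 1973.
- T. C. Hu and M. T. Shing. Computation of matrix chain products, Parts I and II. *SIAM Journal on Computing* 11:362–373, 1982, and 13:228–251, 1984.
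- T. Le and D. Gusfield. Matrix chain multiplication and polygon triangulation revisited and generalized. arXiv:2104.01777, 2021.
- F. López, L. Karlsson and P. Bientinesi. On the parenthesisations of matrix chains: All are useful, few are essential. arXiv:2303.17352, 2023.
- F. López, L. Karlsson and P. Bientinesi. Compilation of generalized matrix chains with symbolic sizes. arXiv:2511.20198, 2025.
- S. Morier-Genoud. Coxeter's frieze patterns at the crossroads of algebra, geometry and combinatorics. arXiv:1503.05049, 2015.
- M. Wang. Height and diameter of Brownian tree. *Electronic Communications in Probability* 20, 2015. arXiv:1503.05014.
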